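\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,framed,geometry}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lem}[definition]{Lemma}
\newtheorem*{bu}{Theorem (Borsuk--Ulam)}
\newtheorem{innercustomthm}{Theorem}
\newenvironment{customthm}[1]
  {\renewcommand\theinnercustomthm{#1}\innercustomthm}{\endinnercustomthm}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\Ex}{\mathop{\mathbb{E}}}
\newcommand{\vc}{\mathtt{VC}}
\newcommand{\inp}{\mathtt{in}}
\newcommand{\outp}{\mathtt{out}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\eps}{\varepsilon}

\title{On the Dimension of Convex Reductions of Learning Problems:\\ A Short Proof}
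\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers are often trained by minimizing a convex surrogate loss over a set of real parameters. Chornomaz, Moran, and Waknine showed that this requires many parameters: if learning a class $C$ reduces to Stochastic Convex Optimization (SCO) in $\R^d$ with any advantage over random guessing, then $d\geq\max\{\vc(C),\vc^\star(C)-1\}$. Their proof develops a Borsuk--Ulam theorem for relations and imports a construction of spheres of distributions from earlier work. They asked for a more elementary argument.

We give a one-page proof of the full theorem, whose only outside ingredient is the classical Borsuk--Ulam theorem. Rounding the losses to integers shows that finitely many parameter vectors suffice for all distributions on a given finite set of examples. The sphere for the dual VC dimension is given by a single product formula.

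We also explain why some topology remains: the theorem, in the form that allows randomized hypotheses, implies Brouwer's fixed point theorem.
\end{abstract}

\section{Introduction}

Convexity is one of the main reasons that learning can be carried out in practice. Faced with a classification problem, one attaches a convex function to each labeled example, minimizes the average of these functions, and reads a classifier off the minimizer. Support vector machines and logistic regression both follow this recipe. It is natural to ask how many real parameters it needs.

\citet*{CMW24} formalized the recipe as a reduction to stochastic convex optimization (SCO). Their main theorem bounds the number of parameters from below by the VC dimension and by the dual VC dimension minus one. The proof builds on the topological study of realizable distributions by \citet*{CCMY24}. That viewpoint has since grown into the theory of spherical dimension~\citep{CMW25}, which counts reductions to SCO among its applications, and related methods now give lower bounds on sign-rank~\citep{FHV26}.

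In this paper we give a shorter and self-contained proof of the theorem, prompted by a question in Section~3 of~\citep{CMW24}. We keep the plan of exhibiting two oppositely labeled distributions with a common solution, and we replace the two technical parts that carry it out.

\paragraph{Organization.} Section~\ref{sec:results} states the results. Section~\ref{sec:overview} describes the proof and compares it with earlier work. Section~\ref{sec:examples} shows that the bound is attained, and Section~\ref{sec:prelim} fixes notation. The entire proof of the lower bound is Section~\ref{sec:proof}. Section~\ref{sec:brouwer}, on which nothing else depends, derives Brouwer's theorem from it.

\section{Main results}\label{sec:results}

\subsection{Reductions}

Let $C\subseteq\{\pm1\}^X$ be a concept class. A \emph{randomized hypothesis} is a function $h\colon X\to[-1,1]$, and its error on a distribution $D$ over $X\times\{\pm1\}$ is
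\[
L_D(h)=\Ex_{(x,y)\sim D}\tfrac12|h(x)-y|.
\]
Ordinary hypotheses are the $\{\pm1\}$-valued ones, and for them this is the 0/1 loss. We call $D$ \emph{realizable} if $L_D(c)=0$ for some $c\in C$.

An \emph{SCO task in $\R^d$} consists of a nonempty convex set $W\subseteq\R^d$ and convex functions $\ell_z\colon W\to[0,\infty)$, indexed by a set $Z$. The set $W$ need not be closed or bounded, and the functions need not be continuous.

\begin{framed}
\begin{definition}[Reductions, after~\citep{CMW24}]\label{def:red}
Given maps $r_\inp\colon X\times\{\pm1\}\to Z$ and $r_\outp\colon W\to[-1,1]^X$, write
\[
f_{x,y}=\ell_{r_\inp(x,y)},\qquad F_D(w)=\Ex_{(x,y)\sim D}f_{x,y}(w).
\]
Call $w\in W$ \emph{$\alpha$-optimal} for $D$ if $F_D(w)\leq\inf_W F_D+\alpha$. The two maps form an \emph{$(\alpha,\beta)$-reduction} from realizable learning of $C$ to the SCO task if $L_D(r_\outp(w))\leq\beta$ whenever $D$ is realizable and $w$ is $\alpha$-optimal for $D$.
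\end{definition}
\end{framed}

\subsection{Reductions to stochastic convex optimization}

The following is Theorem~1 of~\citep{CMW24}, in the stronger form with randomized hypotheses that is proved there.

\begin{framed}
\begin{theorem}[Dimension of reductions to SCO]\label{t:sco}
Let $\alpha>0$ and $\beta<1/2$. If realizable learning of $C\subseteq\{\pm1\}^X$ has an $(\alpha,\beta)$-reduction to an SCO task in $\R^d$, then
\[
d\geq\max\{\vc(C),\vc^\star(C)-1\}.
\]
\end{theorem}
\end{framed}

Our proof applies the classical Borsuk--Ulam theorem once. One might hope to do without topology altogether, but any proof of Theorem~\ref{t:sco} is close to being a proof of a fixed point theorem.

\begin{framed}
\begin{theorem}[The lower bound implies Brouwer's theorem]\label{t:brouwer}
Using only calculus, polynomial approximation, and compactness, one can deduce from Theorem~\ref{t:sco} that every continuous map $[-1,1]^k\to[-1,1]^k$ has a fixed point.
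\end{theorem}
\end{framed}

The deduction uses randomized hypotheses and only the bound $d\geq\vc(C)$. It leaves open whether Brouwer's theorem can take the place of Borsuk--Ulam in the proof of Theorem~\ref{t:sco}.

\section{Proof overview}\label{sec:overview}

The errors of a hypothesis on a distribution and on its label-flipped copy add up to~$1$. So it is enough to find two such distributions, both realizable, that share an $\alpha$-optimal point. The Borsuk--Ulam theorem finds them, given a sphere of realizable distributions and a continuous choice of $\alpha$-optimal points. This plan is due to~\citep{CCMY24,CMW24}. Its last step also appears in~\citep[Proposition~2.3]{BHKR26}, where the continuous choice is an assumption.

\paragraph{Choosing near-optimal points.} The difficulty is that minimizers may fail to exist, jump, or escape to infinity. The proof in~\citep{CMW24} handles this in three steps. It shows by an $\eps$--$\delta$ argument that the optimal value is continuous in the distribution (Lemma~21 there). It deduces that the near-optimality relation has open fibers. It then proves a Borsuk--Ulam theorem for such relations, using a finite subcover and a partition of unity (Theorem~9 there).

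We use the coordinatewise order on losses instead. After rounding, the losses of a point $w$ form a vector of nonnegative integers, and by Dickson's lemma~\citep{Dickson13} any set of such vectors has finitely many minimal elements. The corresponding points are good enough for every distribution, so we can discard the rest of $W$. A weighted average of the best remaining points is then continuous by inspection. Rounding to a grid is familiar from approximate Pareto sets~\citep{PY00}. Averaging with continuous weights is the standard device of selection theory~\citep{Michael56}, and is also used in~\citep{CMW24}.

\paragraph{Building the spheres.} For the spheres, \citep{CMW24} refers to the proof of Theorem~D in~\citep{CCMY24}, where the dual VC dimension is treated through a barycentric subdivision of the boundary of a simplex. We need only a continuous map from the sphere, not an embedding, and we can write one down. Draw a uniform label, and let each dually shattered concept be an independent noisy copy of it, with correlations prescribed by the point of the sphere. One correlation always equals~$1$, so the distribution is realizable. Negating the correlations flips the label. For the VC dimension we use the usual sphere of distributions on a shattered set.

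\section{Examples}\label{sec:examples}

\begin{example}[Both terms are attained]
For finite $X$, take $W=\operatorname{conv}(C)\subseteq[-1,1]^X$ and $\ell_{x,y}(w)=\frac12|w(x)-y|$, and let $r_\inp$ and $r_\outp$ be identity maps. Then $F_D=L_D$, so this is an $(\alpha,\alpha)$-reduction, and its dimension is that of the affine hull of $C$. For $C=\{\pm1\}^n$ the dimension is $n=\vc(C)$. For the class of the $n$ coordinate functions on $X=\{\pm1\}^n$, considered in~\citep{CMW24}, it is $n-1=\vc^\star(C)-1$.
\end{example}

\section{Preliminaries}\label{sec:prelim}

We write $t_+=\max\{t,0\}$ and $\N=\{0,1,2,\dots\}$, and we compare vectors coordinatewise. The unit sphere of $\R^{d+1}$ is $\S^d$. For a finite set $E$, the set of distributions on $E$ is the simplex $\Delta(E)\subseteq\R^E$. All distributions below have finite support.

We have $\vc(C)\geq n$ if there are $n$ points on which $C$ realizes every labeling. We have $\vc^\star(C)\geq n$ if there are $n$ concepts $c_j\in C$ and, for each $s\in\{\pm1\}^n$, a point $x_s$ with $c_j(x_s)=s_j$ for all $j$. Both dimensions may be infinite.

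\begin{bu}[{\citep{Borsuk33}; see~\citep[Theorem~2.1.1]{Matousek03}}]
For every continuous $\Phi\colon\S^d\to\R^d$ there is $u\in\S^d$ with $\Phi(u)=\Phi(-u)$.
\end{bu}

\section{Proofs for reductions to SCO}\label{sec:proof}

\begin{lem}[A continuous optimizer]\label{l:opt}
In the setting of Definition~\ref{def:red}, let $E$ be a finite set of labeled examples and let $\alpha>0$. There is a continuous $A\colon\Delta(E)\to W$ such that $A(D)$ is $\alpha$-optimal for every $D\in\Delta(E)$.
\end{lem}

\begin{proof}
Let $\eps=\alpha/2$, and give each $w\in W$ the vector $N(w)=(\lfloor f_z(w)/\eps\rfloor)_{z\in E}\in\N^E$. There is a finite $T\subseteq W$ such that every $w\in W$ satisfies $N(t)\leq N(w)$ for some $t\in T$. This is Dickson's lemma, and we recall its proof. Otherwise we could choose $w_1,w_2,\dots$ with $N(w_i)\not\leq N(w_j)$ for all $i<j$. But every sequence in $\N$ has a nondecreasing subsequence, and passing to one in each coordinate in turn gives a contradiction.

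If $N(t)\leq N(w)$, then $f_z(t)\leq f_z(w)+\eps$ for all $z\in E$. Hence for every $D\in\Delta(E)$,
\[
m(D):=\min_{t\in T}F_D(t)\leq\inf_W F_D+\eps .
\]
Define
\[
A(D)=\frac{\sum_{t\in T}\lambda_t(D)\,t}{\sum_{t\in T}\lambda_t(D)},
\qquad\text{where}\quad
\lambda_t(D)=\bigl(m(D)+\eps-F_D(t)\bigr)_+ .
\]
Each $F_D(t)$ is linear in $D$ and the denominator is at least $\eps$, so $A$ is continuous. Every $t$ of positive weight has $F_D(t)\leq\inf_WF_D+2\eps$. By convexity, so does the average $A(D)$.
\end{proof}

\begin{lem}[Explicit spheres]\label{l:sphere}
Suppose that $\vc(C)\geq d+1$ or $\vc^\star(C)\geq d+2$. Then there are a finite $X_0\subseteq X$ and a continuous map $u\mapsto D_u$ from $\S^d$ to $\Delta(X_0\times\{\pm1\})$ such that every $D_u$ is realizable and
\begin{equation}\label{eq:flip}
D_{-u}(x,y)=D_u(x,-y).
\end{equation}
\end{lem}

\begin{proof}
If $x_1,\dots,x_{d+1}$ are shattered, take $D_u(x_i,y)=(yu_i)_+/\|u\|_1$. This is continuous and satisfies~\eqref{eq:flip}. Each point receives at most one label, so $D_u$ is realizable.

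Otherwise there are concepts $c_0,\dots,c_{d+1}$ and points $x_s$, for $s=(s_0,\dots,s_{d+1})\in\{\pm1\}^{d+2}$, with $c_j(x_s)=s_j$. Given $u\in\S^d$, put $u_0=0$. The largest value $\overline u$ and the smallest value $\underline u$ among $u_0,\dots,u_{d+1}$ differ, so we may set
\[
v_j=\frac{2u_j-\overline u-\underline u}{\overline u-\underline u}\in[-1,1],
\qquad
D_u(x_s,y)=\frac12\prod_{j=0}^{d+1}\frac{1+y\,s_jv_j}{2}.
\]
For each $y$ the products sum over $s$ to $1$, so $D_u$ is a distribution, and it is continuous in~$u$. Negating $u$ negates every $v_j$, which gives~\eqref{eq:flip}. Finally, some $j$ has $v_j=1$. For this $j$ we have $D_u(x_s,y)=0$ unless $s_j=y$, so $c_j$ realizes $D_u$.
\end{proof}

\begin{customthm}{\ref{t:sco}}[Dimension of reductions to SCO]
Let $\alpha>0$ and $\beta<1/2$. If realizable learning of $C$ has an $(\alpha,\beta)$-reduction to an SCO task in $\R^d$, then $d\geq\max\{\vc(C),\vc^\star(C)-1\}$.
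\end{customthm}

\begin{proof}
Suppose the bound fails. Take $X_0$ and $D_u$ from Lemma~\ref{l:sphere}, and take $A$ from Lemma~\ref{l:opt} with $E=X_0\times\{\pm1\}$. The Borsuk--Ulam theorem, applied to $u\mapsto A(D_u)$, gives $u$ with $A(D_u)=A(D_{-u})=:w$. So $h=r_\outp(w)$ has error at most $\beta$ on both $D_u$ and $D_{-u}$. But by~\eqref{eq:flip},
\[
L_{D_u}(h)+L_{D_{-u}}(h)=\Ex_{(x,y)\sim D_u}\frac{|h(x)-y|+|h(x)+y|}{2}=1>2\beta. \qedhere
\]
\end{proof}

\section{Brouwer's theorem and the proof of Theorem~\ref{t:brouwer}}\label{sec:brouwer}

We start from a known encoding of fixed points as equilibria of a two-player imitation game (see, e.g.,~\citep{Babichenko16}). The costs of the two players become the losses of the two labels of one point.

\begin{customthm}{\ref{t:brouwer}}[The lower bound implies Brouwer's theorem]
Using only calculus, polynomial approximation, and compactness, one can deduce from Theorem~\ref{t:sco} that every continuous map $[-1,1]^k\to[-1,1]^k$ has a fixed point.
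\end{customthm}

\begin{proof}
Suppose $g$ is such a map with no fixed point. We reduce the class of all labelings of $2k+1$ points $x_0,\dots,x_{2k}$ to an SCO task on $W=[-1,1]^{2k}$, contradicting Theorem~\ref{t:sco}. Throughout, $i$ ranges over $1,\dots,2k$.

\emph{A vector field.} Choose a polynomial map $p\colon[-1,1]^k\to(-1,1)^k$ uniformly close to $g$, and $\tau<1$ close to $1$, so that $\tau p$ has no fixed point. For $w=(a,b)\in W$ with $a,b\in[-1,1]^k$, let
\[
\psi_{+}(w)=\tfrac12\|a-p(b)\|^2+M\|b\|^2,\qquad \psi_{-}(w)=\tfrac12\|b-\tau a\|^2 .
\]
The second derivative of $\psi_+$ in a direction $(\dot a,\dot b)$ is at least $(2M-O(1))\|\dot b\|^2$. Fix $M$ large enough that $\psi_+$ is convex on $W$.

Let $(\kappa_{i,+},\kappa_{i,-})$ be $(1,K)$ for $i\leq k$ and $(K,1)$ for $i>k$. Put $q_{i,y}=\partial_i\psi_y/\kappa_{i,y}$ and $e_i=q_{i,+}+q_{i,-}$. As $K\to\infty$, the field $e$ converges uniformly to $(a-p(b),\,b-\tau a)$, which has no zero. So we can fix $K$ large enough that, on all of $W$,
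\begin{equation}\label{eq:field}
|q_{i,y}|\leq 2,\qquad e\neq0,\qquad\text{and}\qquad w_ie_i>0\ \text{ whenever }|w_i|=1 .
\end{equation}

\emph{The reduction.} Up to an additive constant that makes them nonnegative, the losses are
\[
f_{x_i,y}(w)=-y\,\kappa_{i,y}w_i,\qquad f_{x_0,y}(w)=\psi_y(w)+3y\sum_i\kappa_{i,y}w_i .
\]
Define $h_w=r_\outp(w)$ by
\[
h_w(x_i)=\gamma e_i,\qquad h_w(x_0)=-\gamma\sum_i e_i\Bigl(3+\frac{q_{i,+}-q_{i,-}}2\Bigr),
\]
where $e$ and $q$ are evaluated at $w$, and the constant $\gamma>0$ keeps all values in $[-1,1]$.

\emph{Exact minimizers.} Every realizable distribution has the form $D_u(x_j,y)=(yu_j)_+$, where $u=(u_0,\dots,u_{2k})$ and $\|u\|_1=1$. Let $w$ minimize $F_{D_u}$, and let $y$ be the sign of $u_0$, chosen arbitrarily if $u_0=0$. The function $P_i(t)=\kappa_{i,\sign t}\,t$ is strictly increasing. Since $|q_{i,y}|\leq2$, the number $3u_0+|u_0|q_{i,y}$ has the sign of $u_0$, and therefore
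\[
\partial_iF_{D_u}(w)=P_i\bigl(3u_0+|u_0|q_{i,y}\bigr)-P_i(u_i).
\]
Let $\nu_i=u_i-3u_0-|u_0|q_{i,y}$. If $\nu_i\neq0$, this derivative has the sign of $-\nu_i$. Minimality then forces $w_i=\sign\,\nu_i$, so $e_i\nu_i>0$ by~\eqref{eq:field}. Using $|u_0|q_{i,y}=\frac12|u_0|e_i+\frac12u_0(q_{i,+}-q_{i,-})$, we get
\[
1-2L_{D_u}(h_w)=\sum_{j=0}^{2k}u_jh_w(x_j)=\gamma\sum_ie_i\nu_i+\frac\gamma2|u_0|\,\|e\|^2 .
\]
Both terms on the right are nonnegative. The second is positive if $u_0\neq0$. If $u_0=0$, then $\nu=(u_1,\dots,u_{2k})\neq0$ and the first is positive. Thus $L_{D_u}(h_w)<1/2$.

\emph{Approximate minimizers.} Both $F_{D_u}(w)$ and $L_{D_u}(h_w)$ are continuous on the compact set of pairs $(u,w)$. Suppose that for every $n\geq2$ some pair violated the definition of a $(\frac1n,\frac12-\frac1n)$-reduction. A limit point of these pairs would be an exact minimizer with error at least $1/2$, which we have ruled out. So we have the required reduction.
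\end{proof}

\end{document}
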